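# A Short Proof of Global Balancing for Stable Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier can fail in a new environment because it has learned correlations among features that held only during training. Kuang, Xiong, Cui, Athey and Li (2018) remove such correlations by weighting the sample. Their main theorem says that, under overlap, inverse joint probability weights asymptotically balance every binary feature against all the others. Its proof establishes full support by induction, reduces to pairs of features, and evaluates four limits by counting. In this paper we prove the whole theorem from one identity, with none of these steps, and for arbitrary feature maps. We also examine the accompanying risk bound for approximate balancing. It is false as printed, and we give a direct proof of a corrected version.

## 1. Introduction

Predictive models are often used on a population different from the one that supplied their training data. Even when the law of the outcome given the features is unchanged, a feature may be useful in one population only because it is correlated with another. If the test population is unknown, a natural precaution is to remove these correlations before fitting.

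Kuang et al. (2018) do this by *global balancing*. Each feature in turn splits the sample into two groups, and one vector of weights must equalize the means of the other features across all these splits. The theorem in their Section 4.1 shows that this is asymptotically possible. Their stable prediction guarantee rests on it, and we take it as their main theorem.

Their proof computes the limit of each weighted mean, which requires determining the support of the features. But balance asks only that two limits be equal. For this it is enough that the two groups have the *same* support, which is exactly what overlap says.

This paper contributes the following.

- We prove the main theorem at full strength in a few lines, using only the strong law of large numbers for frequencies (Theorem 1). The two independence statements that accompany it follow (Proposition 2).
- We show that the risk bound in Section 4.2.3 of Kuang et al. (2018) fails as printed (Proposition 6). We prove a corrected bound that implies the printed one for equal weights and loss at most 1 (Theorem 5). This part is independent of the first.

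We neither use nor reprove their formula for the expected maximum imbalance.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 contains the results, and Section 5 concludes. The main theorem is proved entirely within Section 4.1; the appendices concern only the risk bound.

## 2. Related Work

We draw on three lines of work: variable balancing, stable prediction, and generalization bounds.

Weighting by inverse probabilities goes back to Horvitz and Thompson (1952), and overlap is the positivity condition of Rosenbaum and Rubin (1983). The work closest to our proof is Li, Morgan and Zaslavsky (2018). For a single treatment $t$ with covariates $z$, they show that weights $h(z)/P(t\mid z)$ give both groups the same covariate law, and that the weighted difference of means is consistent. The cancellation in Theorem 1 is their case $h(z)=1/P(z)$, so it is not new, although we prove it directly. Our simplification is to apply it one coordinate at a time, which makes the support lemma and the counting unnecessary.

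Later work on stable prediction extends the method. Kuang et al. (2020a) decorrelate continuous features with ratios of kernel density estimates. Kuang et al. (2020b) balance higher interactions with fractional factorial designs. Xu et al. (2022) study weighted regression as feature selection, assuming a strictly positive density.

For the risk bound, Kuang et al. (2018) invoke results of Wan et al. (2013) and Zhai and Wang (2018). We use neither, but we borrow several known ideas:

- The logistic loss is linear in the label (see Patrini et al., 2016).
- Weighted bounds involve an effective sample size (Gretton et al., 2009).
- Networks can be bounded layer by layer (Bartlett and Mendelson, 2002).
- A smooth activation can be expanded into ReLUs through its second derivative (see Li, Ma and Wu, 2020).

Lemma 3 is a variant of the contraction principle of Ledoux and Talagrand (1991), proved by the usual replacement of one coordinate at a time. See Khribch and Chérief-Abdellatif (2026) for other contraction inequalities without symmetry.

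## 3. Problem and the Algorithm

We recall the setting of Kuang et al. (2018), then the two parts of their model that we analyze.

### 3.1 Problem Formulation

An **environment** is a distribution on $\{0,1\}^p\times\{0,1\}$. The training samples $(X_i,Y_i)$, $i=1,\dots,n$, are independent draws from one environment.

| Symbol | Meaning |
|---|---|
| $x=(s,v)$ | feature vector, split into stable and noisy parts |
| $x_{-j}$ | $x$ without coordinate $j$ |
| $P(x)$ | training probability of $x$ |
| $\hat P(x)$ | sample frequency of $x$ |
| $W_i\ge0$ | weight of sample $i$ |

**Assumption 1 (Stability).** In every environment, the law of $Y$ given $X=(s,v)$ is the same function $P(y\mid s)$.

### 3.2 The Model

#### 3.2.1 Global Balancing

Given feature maps $g_j:\{0,1\}^{p-1}\to\mathbb R^d$, define

$$
\mu_{j,t}=\frac{\sum_{i:X_{ij}=t}W_i\,g_j(X_{i,-j})}{\sum_{i:X_{ij}=t}W_i},
\qquad
\mathcal L_{Bal}(W)=\sum_{j=1}^p\|\mu_{j,1}-\mu_{j,0}\|_2^2 .
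$$

The regularizer in the main theorem of Kuang et al. (2018) is the case $g_j(z)=z$. Other choices give higher moments, or the regularizer of their Deep Global Balancing Regression (DGBR) with a fixed encoder.

#### 3.2.2 Deep Regression with Fixed Weights

Let $\sigma(z)=1/(1+e^{-z})$. A predictor has the form $f(x)=\beta\cdot\phi^{(K)}(x)$ with $K\ge1$, where

$$
\phi^{(0)}(x)=x,\qquad \phi^{(k)}=\sigma\big(A^{(k)}\phi^{(k-1)}+b^{(k)}\big).
$$

Let $l_k$ be one plus the width of layer $k$, so that $l_0=p+1$. The class $\mathcal F$ of fixed-weight DGBR is defined by

$$
\|\beta\|_2^2\le\lambda_4,\quad \|\beta\|_1\le\lambda_5,\quad
\sum_k\big(\|A^{(k)}\|_F^2+\|\hat A^{(k)}\|_F^2\big)\le\lambda_7,\quad \|b^{(k)}\|_2\le M^{(k)},
$$

together with a reconstruction constraint that does not involve the labels. The $\hat A^{(k)}$ are decoder matrices. Put

$$
R=\min(\sqrt{\lambda_4l_K},\lambda_5),\qquad C_k=\sqrt{\lambda_7l_{k-1}} .
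$$

Then $\|\beta\|_1\le R$. Each row of $A^{(k)}$ has Euclidean norm at most $\sqrt{\lambda_7}$, and hence $\ell_1$ norm at most $C_k$.

## 4. Theoretical Analysis

We first prove the main theorem and its consequences, and then turn to the risk.

### 4.1 Analysis on Stable Prediction

**Assumption 2 (Overlap).** For every $j$, almost surely $0<P(X_{ij}=1\mid X_{i,-j})<1$.

This holds in particular if $P(x)>0$ for all $x$.

**Theorem 1.** *Fix $p$ and the maps $g_j$. Under Assumption 2, the weights $W_i^*=1/P(X_i)$ satisfy $\mathcal L_{Bal}(W^*)\to0$ almost surely as $n\to\infty$.*

**Proof.** Fix $j$ and write $x=(t,z)$, with $t=x_j$ and $z=x_{-j}$. By overlap, $\mathcal Z=\{z:P(t,z)>0\}$ is the same nonempty set for $t=0$ and $t=1$. Collecting equal feature vectors gives

$$
\mu_{j,t}=\frac{\sum_{z\in\mathcal Z}r(t,z)\,g_j(z)}{\sum_{z\in\mathcal Z}r(t,z)},
\qquad r=\frac{\hat P}{P}. \tag{1}
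$$

By the strong law, each of the finitely many ratios $r(t,z)$ tends to 1 almost surely. So $\mu_{j,0}$ and $\mu_{j,1}$ are eventually defined, and both tend to the unweighted average of $g_j$ over $\mathcal Z$. ∎

Taking $g_j(z)=z$ gives the main theorem of Kuang et al. (2018), with the same hypothesis, weights and mode of convergence. Their two propositions on stable prediction follow by replacing $P$ with $\hat P$.

**Proposition 2.** *Suppose $\hat P(x)>0$ for all $x$, and let $W_i=1/\hat P(X_i)$. Then $\mathcal L_{Bal}(W)=0$, and the features are mutually independent under their reweighted law. If this law is combined with $P(y\mid s)$ from Assumption 1, the noisy features are independent of the outcome.*

**Proof.** Identity (1) now holds with $r=1$, so balance is exact. Every $x$ carries total weight $n$, so the reweighted law is uniform and hence a product law. The resulting environment has mass function $2^{-p}P(y\mid s)$. This does not depend on $v$, so $V$ is independent of $(S,Y)$. ∎

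### 4.2 Analysis on Upper Bound

#### 4.2.1 Notation

Throughout this subsection Assumption 1 holds. Define the normalized weights and the effective sample size by

$$
w_i=W_i\Big/\sum_kW_k,\qquad n_e=1\Big/\sum_iw_i^2 .
$$

Let $\tilde p_x=\sum_{i:X_i=x}w_i$, let $p_x$ be the product of the marginals of $\tilde p$, and put $\epsilon_x=\tilde p_x-p_x$. The logistic loss and its conditional mean are

$$
\ell(z,y)=\log(1+e^z)-yz,\qquad m_f(x)=\log(1+e^{f(x)})-\eta(x)f(x),
$$

where $\eta(s,v)=P(1\mid s)$. Let $\hat f$ and $f^*$ minimize, respectively,

$$
\hat L(f)=\sum_iw_i\,\ell(f(X_i),Y_i)\qquad\text{and}\qquad L(f)=\sum_xp_x\,m_f(x)
$$

over $\mathcal F$. Finally, put $\bar m=\sup_{f,x}m_f(x)$ and $H=\sup_{f,x}|f(x)|\le R$.

With $B_k=\sqrt{\lambda_7+(M^{(k)})^2}$, Kuang et al. (2018) assert that, with probability at least $1-\delta$,

$$
L(\hat f)-L(f^*)\le 2^{K+3}\sqrt{\frac{2\log(2p)}{n}}\,R\prod_{k=1}^KB_k\sqrt{l_{k-1}}
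+3\sqrt{\frac{\log(2/\delta)}{2n}}+2\bar m\sum_x|\epsilon_x|. \tag{2}
$$

Their proof applies a bound for unweighted independent samples to a weighted sample, and its confidence term omits the range of the loss.

#### 4.2.2 Upper Bound for One Layer

Let $\xi\in\mathbb R^n$ have independent, bounded, centered coordinates with $\sum_i\mathbb E\xi_i^2\le\tau^2$, where $\tau\ge0$. Functions act on vectors coordinatewise, $z_+=\max(z,0)$, and $\mathbf 1=(1,\dots,1)$.

**Lemma 3.** *For every nonempty compact $T\subset\mathbb R^n$,*

$$
\mathbb E\max_{v\in T}\langle\xi,v_+\rangle\le\mathbb E\max_{v\in T}\langle\xi,v\rangle .
$$

The proof is in Appendix A. Now measure the size of a bounded set $U\subset\mathbb R^n$ by

$$
N(U)=\mathbb E\sup_{u\in U}\langle\xi,u\rangle+2\tau\sup_{u\in U}\|u\|_\infty .
$$

A sigmoid unit does not increase this size, whatever its bias.

**Lemma 4.** *Let $U$ be bounded with $0\in U=-U$, and let*

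$$
U'=\{\sigma(b\mathbf 1+u)-\sigma(b)\mathbf 1:\ b\in\mathbb R,\ u\in U\}.
$$

*Then $0\in U'=-U'$ and $N(U')\le N(U)$.*

The proof is in Appendix B.

#### 4.2.3 Upper Bound of the Risk

**Theorem 5.** *Suppose that, given the features, the weights are independent of the labels. For $0<\delta<1$, with probability at least $1-\delta$,*

$$
L(\hat f)-L(f^*)\le \frac{3R}{2\sqrt{n_e}}\prod_{k=1}^KC_k
+3H\sqrt{\frac{\log(2/\delta)}{2n_e}}+\bar m\sum_x|\epsilon_x|. \tag{3}
$$

The proof is in Appendix C.

The three terms account for model complexity, label noise and imbalance. Equal weights give $n_e=n$. A loss bounded by 1 gives $H\le1$, because $\max_y\ell(z,y)\ge|z|$. In that case each term of (3) is at most the corresponding term of (2). The factor $2^K\sqrt{\log(2p)}$ and the bias bounds have left the complexity term, and the imbalance term is halved.

None of the three corrections can be omitted.

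**Proposition 6.** *Assertion (2) is false, even for weights forced by the DGBR constraints. Moreover, Theorem 5 becomes false if (a) $H$ is replaced by 1, (b) $n_e$ is replaced by $n$, or (c) the weights may depend on the labels.*

The proof is in Appendix D. Part (c) matters in practice. Joint DGBR training uses the labels to update the weights, and freezing the weights afterwards does not remove that dependence.

## 5. Conclusion

The global balancing theorem follows from identity (1): inverse probability weights flatten each group's distribution on its support, and overlap makes the two supports equal. The accompanying risk bound does not hold as printed. It holds for label-independent weights once the effective sample size and the range of the predictors are included. We prove no risk guarantee for weights trained on the same labels as the predictor.

## Appendix A. Proof of Lemma 3

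We remove the positive parts one coordinate at a time. At step $i$, condition on all coordinates of $\xi$ except $\xi_i$. Let $G(v)$ be the current sum of the other $n-1$ terms, and let $z$ maximize $G$ on $T$.

The number $(v_i)_+-(z_i)_+$ lies between $0$ and $v_i-z_i$, and $G(v)\le G(z)$. So for every $v\in T$,

$$
\begin{aligned}
G(v)+\xi_i\big((v_i)_+-(z_i)_+\big)
&\le\max\{G(z),\ G(v)+\xi_i(v_i-z_i)\}\\
&\le\max_{u\in T}\big[G(u)+\xi_i(u_i-z_i)\big].
\end{aligned}
$$

Maximize over $v$ and average over $\xi_i$. The terms containing $z_i$ vanish, since $z$ does not depend on $\xi_i$ and $\mathbb E\xi_i=0$. ∎

## Appendix B. Proof of Lemma 4

Clearly $0\in U'$, and $U'=-U'$ follows from $\sigma(-z)=1-\sigma(z)$. Put

$$
\rho=\mathbb E\sup_{u\in U}\langle\xi,u\rangle,\qquad D=\sup_{u\in U}\|u\|_\infty .
$$

For real $a$ and $b$,

$$
\sigma(b+a)-\sigma(b)=\int_{\mathbb R}\big[(a+t)_+-t_+\big]\,\sigma''(b-t)\,dt,
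$$

since both sides vanish at $a=0$ and have derivative $\sigma'(b+a)$ in $a$. Also $\int|\sigma''|=2\sigma'(0)=\tfrac12$. If $|a|\le D$, the bracket is unchanged when $t$ is replaced by the nearest point of $[-D,D]$.

Let $T$ be the closure of $\{u+t\mathbf 1:u\in U,\ |t|\le D\}$. These facts give

$$
\sup_{u'\in U'}\langle\xi,u'\rangle\le\tfrac12\Big(\max_{v\in T}|\langle\xi,v_+\rangle|+D\,|\langle\xi,\mathbf 1\rangle|\Big).
$$

By Cauchy–Schwarz, $\mathbb E|\langle\xi,\mathbf 1\rangle|\le\tau$. Since $0\in T$, the maximum above is at most

$$
\max_{v\in T}\langle\xi,v_+\rangle+\max_{v\in T}\langle-\xi,v_+\rangle .
$$

By Lemma 3 and the symmetry of $T$, each of these two terms has mean at most $\rho+D\tau$. Hence the first part of $N(U')$ is at most $\rho+\frac32D\tau$. Since $0\le\sigma'\le\frac14$, the second part is at most $\frac12D\tau$. Their sum is at most $\rho+2D\tau=N(U)$. ∎

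## Appendix C. Proof of Theorem 5

Condition on the features and weights. This fixes $\mathcal F$, $L$ and a choice of $f^*$. The variables $\xi_i=w_i(Y_i-\eta(X_i))$ satisfy the hypotheses of Section 4.2.2 with $\tau=1/(2\sqrt{n_e})$. Write $\langle\xi,f\rangle=\sum_i\xi_if(X_i)$.

**Decomposition.** Because the loss is linear in the label,

$$
L(f)=\hat L(f)+\langle\xi,f\rangle-\sum_x\epsilon_xm_f(x).
$$

Using $\hat L(\hat f)\le\hat L(f^*)$ and $0\le m_f\le\bar m$, we get

$$
L(\hat f)-L(f^*)\le Z+\bar m\sum_x|\epsilon_x|,\qquad Z=\sup_{f\in\mathcal F}\langle\xi,f-f^*\rangle. \tag{4}
$$

**Mean of $Z$.** For a function $h$ on $\{0,1\}^p$, put $h^\circ=(h(X_i)-h(0))_{i\le n}$. Define

$$
U_1=\{(a\cdot X_i)_{i\le n}:\|a\|_2\le\sqrt{\lambda_7}\},\qquad U_{k+1}=C_{k+1}\operatorname{conv}U_k' .
$$

The input $h$ of any unit in layer $k$ has $h^\circ\in U_k$. This is clear for $k=1$. If it holds for $k$, then $(\sigma\circ h)^\circ\in U_k'$, by taking $b=h(0)$. An input in the next layer is a constant plus a combination of these outputs, with coefficients of $\ell_1$ norm at most $C_{k+1}$. As $U_k'$ is symmetric, the claim follows for $k+1$. Likewise $f^\circ\in R\operatorname{conv}U_K'$.

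Since $\mathbb E\|\sum_i\xi_iX_i\|_2^2\le p\tau^2$ and $|a\cdot X_i|\le\sqrt{\lambda_7p}$, we have

$$
N(U_1)\le3\tau\sqrt{\lambda_7p}\le3\tau C_1 .
$$

The functional $N$ is positively homogeneous and unchanged by taking convex hulls. Lemma 4 therefore gives

$$
\mathbb EZ=\mathbb E\sup_f\langle\xi,f\rangle
\le R\,N(U_K')+H\,\mathbb E|\langle\xi,\mathbf 1\rangle|
\le3\tau R\prod_{k=1}^KC_k+H\tau. \tag{5}
$$

**Deviation.** We use the inequality of McDiarmid (1989): if a function $Z$ of independent variables changes by at most $c_i$ when the $i$th variable changes, then with probability at least $1-\delta$,

$$
Z\le\mathbb EZ+\sqrt{\tfrac12\log(1/\delta)\textstyle\sum_ic_i^2}.
$$

Here we may take $c_i=2Hw_i$, so the deviation is at most $2H\sqrt{\log(2/\delta)/(2n_e)}$. Since $\log2>\frac12$, we also have $H\tau\le H\sqrt{\log(2/\delta)/(2n_e)}$. Combining these with (4) and (5) proves (3). ∎

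## Appendix D. Proof of Proposition 6

Let $X$ be uniform on $\{0,1\}^2$, and let $Y$ be an independent fair coin. Fix any architecture, $\lambda_7$ and $M^{(k)}$. Take $\lambda_4=144$ and $\lambda_5=12$, with reconstruction and balancing tolerances large enough to be inactive. Then $R=12$, and $\mathcal F$ contains the constants $0$ and $6$. Moreover,

$$
m_f(x)=\log\big(2\cosh(f(x)/2)\big)\ge\max\{\log2,\ f(x)/2\},
$$

so $L(f^*)=\log2$ and $\bar m\le7$.

Suppose that every sample of positive weight has label 1. Since $\ell(\cdot,1)$ is convex,

$$
\ell\Big(\sum_iw_i\hat f(X_i),1\Big)\le\hat L(\hat f)\le\ell(6,1).
$$

As $\ell(\cdot,1)$ is strictly decreasing, $\sum_x\tilde p_x\hat f(x)\ge6$. Therefore

$$
L(\hat f)-L(f^*)\ge3-\log2-7\sum_x|\epsilon_x|>2.3-7\sum_x|\epsilon_x|. \tag{6}
$$

We apply (6) to three choices of weights and let $n\to\infty$.

**(a)** Take equal weights. DGBR imposes $\|W\|_2^2\le\lambda_3$ and $(\sum_iW_i-1)^2\le\lambda_6$, which force this choice when $\lambda_3=1/n$ and $\lambda_6=0$.

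By Chebyshev's inequality, with probability tending to 1, all four cells are occupied and $\sum_x|\epsilon_x|\le n^{-1/3}$. Independently, all labels equal 1 with probability $2^{-n}$. For large $n$ the intersection of these events has probability greater than $\delta=2^{-n-1}$.

On that intersection, the right side of (2) tends to $3\sqrt{(\log2)/2}<1.8$. So does the right side of (3) with $H$ replaced by 1. Both inequalities contradict (6).

Restricting (2) to weights that are not exactly balancing does not help. Take $n$ prime. Exact balance of the features would express $n$ times a cell count as the product of two marginal counts strictly between $0$ and $n$, which is impossible.

**(b)** Put weight $\frac14$ on the first occurrence of each feature vector; all four occur with probability tending to 1. Then $\epsilon_x=0$, and the four selected labels all equal 1 with probability $\frac1{16}$. For $\delta=\frac1{32}$, the right side of (3) with $n$ in place of $n_e$ tends to 0, contradicting (6).

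**(c)** Take $W_i=Y_i$. Almost surely, (6) applies for all large $n$, while $n_e=\sum_iY_i\to\infty$ and $\sum_x|\epsilon_x|\to0$. For fixed $\delta$, the right sides of (2) and (3) tend to 0. Both inequalities therefore fail with probability tending to 1. ∎

## References

- P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR* 3, 2002.
- A. Gretton, A. Smola, J. Huang, M. Schmittfull, K. Borgwardt and B. Schölkopf. Covariate shift by kernel mean matching. In *Dataset Shift in Machine Learning*, MIT Press, 2009.
- D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *JASA* 47, 1952.
- E. M. Khribch and B.-E. Chérief-Abdellatif. Convex order under a tail envelope. arXiv:2612.04017, 2026.
- K. Kuang, R. Xiong, P. Cui, S. Athey and B. Li. Stable prediction across unknown environments. arXiv:1806.06270, 2018.
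- K. Kuang, R. Xiong, P. Cui, S. Athey and B. Li. Stable prediction with model misspecification and agnostic distribution shift. *AAAI*, 2020a. arXiv:2001.11713.
- K. Kuang, H. Zhang, F. Wu, Y. Zhuang and A. Zhang. Balance-subsampled stable prediction. arXiv:2006.04381, 2020b.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- F. Li, K. L. Morgan and A. M. Zaslavsky. Balancing covariates via propensity score weighting. *JASA* 113, 2018. arXiv:1609.07494.
- Z. Li, C. Ma and L. Wu. Complexity measures for neural networks with general activation functions using path-based norms. arXiv:2009.06132, 2020.
- C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, Cambridge University Press, 1989.
- G. Patrini, F. Nielsen, R. Nock and M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. *ICML*, 2016. arXiv:1602.02450.
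- P. R. Rosenbaum and D. B. Rubin. The central role of the propensity score in observational studies for causal effects. *Biometrika* 70, 1983.
- L. Wan, M. Zeiler, S. Zhang, Y. LeCun and R. Fergus. Regularization of neural networks using DropConnect. *ICML*, 2013.
- R. Xu, X. Zhang, Z. Shen, T. Zhang and P. Cui. A theoretical analysis on independence-driven importance weighting for covariate-shift generalization. *ICML*, 2022. arXiv:2111.02355.
- K. Zhai and H. Wang. Adaptive dropout with Rademacher complexity regularization. *ICLR*, 2018.
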